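# A Least Squares Proof that Kullback-Leibler Regression Identifies Invariant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden confounder biases regression in every environment, yet the bias can be removed when the environments differ enough. Roquero Gimenez and Zou (2020) remove it with Kullback-Leibler regression (KL regression). Their main theorem states that the KL loss has a unique minimizer, gives a closed form for it, and shows that it recovers the causal coefficients of a linear structural equation model. We give a short proof of the whole theorem under the same hypotheses. The observation behind it is that KL regression is weighted least squares of the response on the covariates $X_e$ and the extra covariates $\Sigma_e^{-1}X_e$. One orthogonality relation then gives the closed form, with no block inversion, determinant, trace or derivative. The same construction gives the invertibility criterion, the sampling covariance and the misspecification bound in a few lines each.

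## 1 Introduction

Suppose that several laboratories measure the same covariates and the same response, and that an unmeasured variable influences both. Each laboratory obtains a biased regression vector, and averaging these vectors leaves a bias. However, the size of the bias depends on how much the covariates fluctuate. If this differs between laboratories while the confounding mechanism stays the same, the bias can be separated from the causal effect.

KL regression (Roquero Gimenez and Zou, 2020) does this by fitting a model covariance matrix to each environment and minimizing a sum of Gaussian divergences. Its main guarantee is Proposition 2 of that paper. The original proof works with the joint covariance matrices and consists of four separate matrix calculations.

**Our Contributions.** We prove the same statement by working with the random variables. After one extra vector of covariates is added, the KL loss is a squared distance to a linear subspace, up to constants. The two factors of the closed form are then the covariances of a single random vector $W$ with the covariates and with the response. The only general fact we use is that orthogonal projection onto a finite-dimensional subspace exists and gives the nearest point. Section 2 describes the model and earlier work. Section 3 states the theorem as Proposition 1 and gives its entire proof. It also states three consequences, which are proved in the appendix and are not needed for the theorem.

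## 2 Latent Confounding Across Environments

### 2.1 A Linear Structural Equation Model of the Environments

In environment $e\in[E]=\{1,\dots,E\}$ we observe covariates $X_e\in\mathbb R^D$ and a response $Y_e\in\mathbb R$. The structural equation model (SEM) of Roquero Gimenez and Zou is

$$
X_e=B_{XX}X_e+B_{XH}H+\epsilon_{e,X},\qquad
Y_e=\beta^{*T}X_e+\eta_0^TH+\epsilon_{e,Y}. \tag{1}
$$

Here $H\in\mathbb R^Q$ is latent, and $H$, $\epsilon_{e,X}$, $\epsilon_{e,Y}$ are pairwise independent with finite second moments. The coefficients and the covariance $\Sigma_H$ of $H$ are common to all environments, while the two noise distributions may vary. The matrix $I_D-B_{XX}$ is invertible. This is equivalent to their invertibility assumption on the full system, which is block triangular in the order $(H,X,Y)$. The target is $\beta^*$.

**Related Literature.** The only earlier proof of the full theorem that we know is the original one. Table 1 compares it with ours.

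*Table 1: Ingredients of the two proofs.*

| Task | Roquero Gimenez and Zou (2020) | This paper |
|---|---|---|
| Evaluate the loss | Determinant, inverse and trace of block covariance matrices | Mean of a scalar log-likelihood ratio |
| Find the minimizer | Convexity, two gradients, elimination in a coupled system | The residual is orthogonal to $W$ |
| Use the SEM | Invert a $3\times3$ block matrix and multiply out the covariance | One covariance with the structural error |
| Recover $\beta^*$ | Substitute into the closed form and cancel | The loss vanishes at the true parameters |

Several of our ingredients come from earlier work. Removing one block of regressors by orthogonalizing against it is the method of Frisch and Waugh (1933) and Lovell (1963). The invariance of $\operatorname{Cov}(X_e,Y_e-\beta^{*T}X_e)$ is the centered form of the inner-product invariance behind the Causal Dantzig (Rothenhäusler et al., 2019). Long et al. (2022) write that estimator with instruments built from the covariates and the environment, and connect it to Lewbel (2012). Our $W$ is an instrument of this type.

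Correcting for confounding with an added regressor is the control function approach, which Klein and Vella (2010) combine with heteroskedasticity. The closest use of our extra covariate is by García Meixide and Ríos Insua (2024). They model the response noise with a term linear in $\Sigma^{-1}(X-\mathbb EX)$ and also solve an augmented least squares problem, but their regressors are $X_e$ and $X_e-\mathbb EX_e$, so identification comes from the means. Schur et al. (2026) partial out a different adjustment variable under different assumptions. These works analyze other estimators. What we add is that the KL objective is itself an augmented least squares objective, and the proof that follows from this.

### 2.2 Second Moments of the Observed Variables

Only covariances enter the problem, so we center all variables. As in the original paper, the covariance $\Sigma_e^{joint}$ of $(X_e,Y_e)$ has full rank. Put

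$$
\Sigma_e=\operatorname{Cov}(X_e),\qquad
\beta_e=\Sigma_e^{-1}\operatorname{Cov}(X_e,Y_e),\qquad
\sigma_e^2=\operatorname{Var}(Y_e-\beta_e^TX_e)>0,
$$

and

$$
w=\sum_e\frac1{\sigma_e^2},\qquad
A=\sum_e\frac{\Sigma_e}{\sigma_e^2},\qquad
M=\sum_e\frac{\Sigma_e^{-1}}{\sigma_e^2}.
$$

We drop the subscript to denote a family with one random variable per environment, as in $X=(X_e)_{e\in[E]}$. For two families, let

$$
\langle U,V\rangle=\sum_e\frac{\operatorname{Cov}(U_e,V_e)}{\sigma_e^2}.
$$

On centered, square-integrable scalar families this is an inner product. For vector families it is the matrix of inner products of their coordinates. Nothing in this subsection assumes model (1).

## 3 Kullback-Leibler Regression as Least Squares

### 3.1 The Loss Function

For $\theta\in\mathbb R^D$ define

$$
\Pi_e(\theta)=\begin{pmatrix}\Sigma_e&\Sigma_e\theta\\ \theta^T\Sigma_e&\sigma_e^2+\theta^T\Sigma_e\theta\end{pmatrix},
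\qquad
K_e(\theta)=KL\Big(\mathcal N\big(0,\Pi_e(\theta)\big)\,\Big\Vert\,\mathcal N\big(0,\Sigma_e^{joint}\big)\Big).
$$

Note that $\Sigma_e^{joint}=\Pi_e(\beta_e)$. KL regression minimizes

$$
\mathcal L(\beta,\eta)=\sum_e K_e\big(\beta+\Sigma_e^{-1}\eta\big),\qquad \beta,\eta\in\mathbb R^D.
$$

The Gaussian laws serve only to define the loss. The data need not be Gaussian.

### 3.2 Closed Form and Recovery of the Invariant Vector

**Proposition 1** (Roquero Gimenez and Zou, 2020, Proposition 2). *Suppose that $S_\beta:=MA-w^2I_D$ is invertible. Then $\mathcal L$ has exactly one minimizer $(\tilde\beta^{KL},\tilde\eta)$, and*

$$
\tilde\beta^{KL}=S_\beta^{-1}\Big(M\sum_e\frac{\Sigma_e\beta_e}{\sigma_e^2}-w\sum_e\frac{\beta_e}{\sigma_e^2}\Big). \tag{2}
$$

*If moreover the environments follow model (1), then $\tilde\beta^{KL}=\beta^*$.*

**Proof.** *The loss is a squared distance.* Under $\mathcal N(0,\Pi_e(\theta))$ we have $x\sim\mathcal N(0,\Sigma_e)$ and $y=\theta^Tx+\xi$, with $\xi\sim\mathcal N(0,\sigma_e^2)$ independent of $x$. The law of $x$ does not involve $\theta$, so the log-likelihood ratio of $\theta$ to $\beta_e$ is $\big[(\xi+(\theta-\beta_e)^Tx)^2-\xi^2\big]/(2\sigma_e^2)$. Taking its mean gives

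$$
2\sigma_e^2K_e(\theta)=(\theta-\beta_e)^T\Sigma_e(\theta-\beta_e)=\operatorname{Var}(Y_e-\theta^TX_e)-\sigma_e^2,
$$

where the second equality holds because $Y_e-\beta_e^TX_e$ is uncorrelated with $X_e$. Setting $Z_e:=\Sigma_e^{-1}X_e$, we obtain

$$
2\mathcal L(\beta,\eta)+E=\langle R,R\rangle,\qquad R:=Y-\beta^TX-\eta^TZ. \tag{3}
$$

*The minimizer.* By (3), minimizing $\mathcal L$ means projecting $Y$ onto the span of the coordinates of $X$ and $Z$. So a minimizer exists, and every minimizer has $\langle X,R\rangle=\langle Z,R\rangle=0$. By definition, $\langle X,X\rangle=A$, $\langle Z,Z\rangle=M$ and $\langle X,Z\rangle=wI_D$. Hence

$$
W:=MX-wZ\qquad\text{satisfies}\qquad\langle W,Z\rangle=0,\quad\langle W,X\rangle=S_\beta. \tag{4}
$$

At every minimizer, therefore,

$$
0=\langle W,R\rangle=\langle W,Y\rangle-S_\beta\,\beta. \tag{5}
$$

This is (2), because $\langle W,Y\rangle=M\langle X,Y\rangle-w\langle Z,Y\rangle$ is the expression in parentheses there. The relation $\langle X,R\rangle=0$ reads $w\eta=\langle X,Y\rangle-A\beta$, so $\eta$ is unique too.

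*Recovery.* Under (1) we have $X_e=(I_D-B_{XX})^{-1}(B_{XH}H+\epsilon_{e,X})$, so

$$
\Sigma_e(\beta_e-\beta^*)=\operatorname{Cov}(X_e,\ \eta_0^TH+\epsilon_{e,Y})=(I_D-B_{XX})^{-1}B_{XH}\Sigma_H\eta_0=:\eta^*. \tag{6}
$$

Thus $\beta^*+\Sigma_e^{-1}\eta^*=\beta_e$ for every $e$. The nonnegative loss $\mathcal L$ vanishes at $(\beta^*,\eta^*)$, which must therefore be the unique minimizer. $\blacksquare$

### 3.3 Diversity of the Environments and Sampling Variability

Up to the invertible factor $M$, the vector $W$ is the part of $X$ that $Z$ does not explain. Explicitly, $W_e=P_eX_e$ with the symmetric matrix $P_e:=M-w\Sigma_e^{-1}$. By (4),

$$
\sum_e\frac{P_e\Sigma_eP_e}{\sigma_e^2}=\langle W,W\rangle=\langle W,MX-wZ\rangle=S_\beta M. \tag{7}
$$

This is the sum-of-squares identity of Bhagwat and Subramanian (1978). Roquero Gimenez and Zou expand it term by term to prove their invertibility criterion, and carry out a second expansion to find the sampling covariance. Both results follow from (7).

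**Proposition 2.** *The following are equivalent:*

1. *$S_\beta$ is invertible.*
2. *$\mathcal L$ has a unique minimizer.*
3. *No $u\neq0$ satisfies $\Sigma_1u=\dots=\Sigma_Eu$.*

*All three hold if some $P_e$ is invertible.*

The proof is in Appendix A.1. The last sentence is Proposition 3 of the original paper, whose matrix is $-P_e/w$. The equivalence shows that the hypothesis of Proposition 1 cannot be weakened.

Now suppose that we have $n_e$ i.i.d. observations from environment $e$, independent across environments. Let $\hat\beta^{KL}$ be given by (2) with empirical covariances, normalized by $1/n_e$, and with the true $\sigma_e^2$. Hats mark empirical quantities.

**Proposition 3.** *Let each $(X_e,Y_e)$ be Gaussian. Condition on observed covariates for which all $\hat\Sigma_e$ and $\hat S_\beta$ are invertible. Then $\hat\beta^{KL}$ is Gaussian with covariance*

$$
V=\hat S_\beta^{-1}\Big(\sum_e\frac{\hat P_e\hat\Sigma_e\hat P_e}{n_e\sigma_e^2}\Big)\hat S_\beta^{-T}.
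$$

*If $n_e=n$ for all $e$, then $V=\frac1n\hat S_\beta^{-1}\hat M$.*

This is Proposition 4 of the original paper. Appendix A.2 contains the proof.

### 3.4 Sensitivity to a Misspecified Model

Let $\beta^*$ stay fixed, but allow the other coefficients in (1), and $\Sigma_H$, to vary with $e$ around reference values. The departure from the reference model is measured by

$$
\delta_e:=\operatorname{Cov}(X_e,Y_e-\beta^{*T}X_e)-\eta^*,
$$

where $\eta^*$ is the reference value in (6). We use the Euclidean norm and its operator norm.

**Proposition 4.** *If $S_\beta$ is invertible, then*

$$
S_\beta(\tilde\beta^{KL}-\beta^*)=\sum_e\frac{P_e\delta_e}{\sigma_e^2}.
$$

*In particular $\Vert S_\beta(\tilde\beta^{KL}-\beta^*)\Vert\le C\max_e\Vert\delta_e\Vert$, where $C=w\big(\Vert M\Vert+\sum_e\Vert\Sigma_e^{-1}\Vert/\sigma_e^2\big)$.*

Proposition 5 of the original paper states this bound with both norms squared and the same constant $C$. In that form the constant should be $C^2$. Appendix A.3 gives the proof, and an example showing that a correction is needed.

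## 4 Discussion

KL regression is defined through divergences between distributions, but by (3) it is a weighted linear regression with $2D$ covariates. Its closed form is the partial regression formula, and its identifiability condition says that these covariates are not collinear. Identity (3) also holds for empirical distributions with full-rank covariance. The plug-in estimator can therefore be computed by any weighted least squares routine, and its $L^1$-penalized version is a weighted Lasso in which the coefficients of $Z$ are left unpenalized. Like the original result, Proposition 3 is conditional on the covariates and takes the residual variances as known. We have not studied the effect of estimating them.

## References

K. V. Bhagwat and R. Subramanian. Inequalities between means of positive operators. *Mathematical Proceedings of the Cambridge Philosophical Society*, 83(3):393–401, 1978.

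R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica*, 1(4):387–401, 1933.

C. García Meixide and D. Ríos Insua. Generative invariance (also titled *Unsupervised domain adaptation under hidden confounding*). arXiv:2402.15502, 2024.

R. Klein and F. Vella. Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics*, 154(2):154–164, 2010.

A. Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business and Economic Statistics*, 30(1):67–80, 2012.

J. P. Long, H. Zhu, K.-A. Do, and M. J. Ha. Estimating causal effects with hidden confounding using instrumental variables and environments. arXiv:2207.14753, 2022.

M. C. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. *Journal of the American Statistical Association*, 58(304):993–1010, 1963.

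J. Roquero Gimenez and J. Zou. Identifying invariant factors across multiple environments with Kullback-Leibler regression. arXiv:2002.08341, 2020.

D. Rothenhäusler, P. Bühlmann, and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *The Annals of Statistics*, 47(3):1688–1722, 2019.

F. Schur, L. Kühne, J. von Kügelgen, and J. Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.

## A Remaining Proofs

### A.1 Proof of Proposition 2

Statement 1 implies statement 2 by Proposition 1.

If $u\ne0$ and $\Sigma_eu=v$ for all $e$, then $\mathcal L(\beta+u,\eta-v)=\mathcal L(\beta,\eta)$ for all $\beta,\eta$. So statement 2 implies statement 3.

Finally, suppose that $S_\beta$ is singular, and take $v\neq0$ with $v^TS_\beta=0$. By (7),

$$
\sum_e\frac{(P_ev)^T\Sigma_e(P_ev)}{\sigma_e^2}=0,
$$

so $P_ev=0$ for every $e$. Thus no $P_e$ is invertible, which proves the last assertion. Moreover $u:=Mv/w\ne0$ satisfies $\Sigma_eu=v$ for all $e$, so statement 3 implies statement 1. $\blacksquare$

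### A.2 Proof of Proposition 3

Write $(x_{e,i},y_{e,i})$ for the observations, with the $x_{e,i}$ centered as in the computation of $\hat\Sigma_e$. The empirical version of (5) is

$$
\hat S_\beta\,\hat\beta^{KL}=\sum_e\frac{1}{n_e\sigma_e^2}\sum_{i=1}^{n_e}\hat P_e\,x_{e,i}\,y_{e,i}.
$$

Given the covariates, the $y_{e,i}$ are independent Gaussians with variances $\sigma_e^2$, and their coefficients are fixed. The right side is therefore Gaussian with covariance $\sum_e\hat P_e\hat\Sigma_e\hat P_e/(n_e\sigma_e^2)$, which gives $V$.

Identity (7) holds for any positive definite matrices $\Sigma_e$, and its left side is symmetric. So when $n_e=n$, the covariance just found equals $\frac1n\hat S_\beta\hat M=\frac1n\hat M\hat S_\beta^T$. Hence $V=\frac1n\hat S_\beta^{-1}\hat M$. $\blacksquare$

### A.3 Proof of Proposition 4

By (4) and (5),

$$
S_\beta(\tilde\beta^{KL}-\beta^*)=\langle W,\,Y-\beta^{*T}X\rangle=\sum_e\frac{P_e(\eta^*+\delta_e)}{\sigma_e^2}.
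$$

The term in $\eta^*$ vanishes because $\sum_eP_e/\sigma_e^2=wM-wM=0$. The bound follows from $\Vert P_e\Vert\le\Vert M\Vert+w\Vert\Sigma_e^{-1}\Vert$. $\blacksquare$

To see that the squared bound fails with constant $C$, take $D=Q=1$, $E=2$, $B_{XX}=\beta^*=0$ and $\eta_0=\Sigma_H=1$. Let the reference value of $B_{XH}$ be $0$, so that $\eta^*=0$. Let the triple $(B_{XH},\operatorname{Var}\epsilon_{e,X},\operatorname{Var}\epsilon_{e,Y})$ be $(\frac14,\frac{15}{16},\frac1{16})$ for $e=1$ and $(-\frac14,\frac3{16},\frac14)$ for $e=2$. Then

$$
\Sigma_1=1,\quad\Sigma_2=\tfrac14,\quad\sigma_1^2=\sigma_2^2=1,\quad\delta_1=-\delta_2=\tfrac14,\quad P_1=-P_2=3,\quad C=20.
$$

Here $S_\beta=\frac94$ is invertible and $S_\beta(\tilde\beta^{KL}-\beta^*)=\frac32$. The square of the latter exceeds $C\max_e|\delta_e|^2=\frac54$.
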